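# Covers with at least p circuits in the Hamiltonian p-median problem: a rounding theorem for arbitrary costs and degree conditions linear in p

Claude

*Autonomous unpublished manuscript*

**Abstract**

Formulations of the asymmetric Hamiltonian $p$-median problem combine constraints that allow at most $p$ circuits with constraints that require at least $p$. This paper asks when the second requirement can be met at no extra cost. We prove that every fractional assignment with entries at most $1/(3000p)$ is a convex combination of circuit covers that each have at least $p$ circuits. For arbitrary arc costs, with no triangle inequality, a randomized algorithm finds such a cover in expected polynomial time, at a cost no greater than that of the fractional assignment. The proof rests on a second result: every $d$-regular directed graph has a cover with more than $d/10$ circuits. Both results are best possible up to the constants. We also prove, without an algorithm, that a directed graph with a cover, out-degrees at least $\delta$ and in-degrees at most $\Delta$ has a cover with more than $\delta/(110\log_2(32\Delta/\delta))$ circuits. To our knowledge, earlier degree conditions for sparse directed graphs guaranteed only two circuits. The results give at least $p$ circuits, not exactly $p$.

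**Keywords:** Combinatorial optimization; Hamiltonian $p$-median; assignment polytope; cycle factors; permanents.

## 1 Introduction

A *cover* of a directed graph is a set of disjoint circuits that together contain every node. Given arc costs, the asymmetric *Hamiltonian $p$-median problem* (HpMP) asks for a cheapest cover with exactly $p$ circuits. Without the condition on the number of circuits, it is the assignment problem.

The HpMP is due to Branco & Coelho (1990). Its polytopes were studied by Glaab & Pott (2000), Hupp & Liers (2013) and Barbato & Gouveia (2024). Gollowitzer et al. (2014) divided the constraints into a $(\le p)$ set and a $(\ge p)$ set. Bektaş et al. (2019) observed that the first set generalizes subtour elimination, while the second is poorly understood. They modeled it with acting depots and multi-cut inequalities. In their experiments, the $(\ge p)$ set alone usually determined the optimum when $p$ exceeded the number of circuits in an optimal assignment.

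This work describes the covers with at least $p$ circuits from the outside, through inequalities that they satisfy. We approach them from the inside, and ask which fractional assignments can be rounded to such covers. For general costs a circuit cannot be split by shortcutting, since the new arcs may be arbitrarily expensive. The question therefore contains a problem in graph theory: when does a sparse directed graph have a cover with many circuits?

Results are known for two circuits. Suppose that a directed graph on $n$ nodes has a cover, and that it is regular of degree at least four or has out-degrees at least $\lfloor\log_2 n\rfloor+2$. Then it has two non-isomorphic covers, and hence a cover with at least two circuits (Abreu et al. 2004, with its corrigendum; see also Labbate & Romaniello 2024). We know of no comparable result for three circuits.

Other results concern neighboring questions. Out-degree $18p$ gives $p$ disjoint circuits (Bucić 2018, improving on Alon 1996), but these need not extend to a cover. Exactly $p$ circuits can be obtained in dense directed graphs (Chiba & Yamashita 2018) and in undirected Hamiltonian graphs of large minimum degree (Bucić et al. 2020, Espuny Díaz et al. 2026). On the $(\le p)$ side, Christoph et al. (2025) showed that a random cover of a $d$-regular directed graph has $O(n\log d/d)$ circuits on average.

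We prove three theorems.

1. Every $d$-regular directed graph has a cover with more than $d/10$ circuits, and one can be found in expected polynomial time (Theorem 1).
2. Every fractional assignment with entries at most $1/(3000p)$ lies in the convex hull of the covers with at least $p$ circuits. For arbitrary costs, it can be rounded to such a cover without loss, in expected polynomial time (Theorem 2).
3. In any directed graph that has a cover, out-degrees at least $110p\log_2 n$ guarantee a cover with at least $p$ circuits. The logarithm becomes a constant if the largest in-degree is within a constant factor of the smallest out-degree (Theorem 3).

Our starting point is the comparison of a determinant with a permanent. Friedland (1989) used this comparison to find even circuits in regular directed graphs, and Sivashankar (2026) applies a determinant method to zero-sum circuits. In our setting the comparison yields only one split. The main new step is to apply it recursively to random covers, and to show that the recursion is unlikely to stop early.

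The paper is organized as follows. Section 2 gives the notation and the results that we quote. Section 3 analyzes the splitting procedure. Section 4 proves the rounding theorem and draws its consequences for formulations. Section 5 treats graphs that are not regular. Section 6 discusses tightness, and Section 7 concludes.

## 2 The (≥ p) subproblem and the assignment relaxation

### 2.1 Notation

Let $G=(V,A)$ be a directed graph with $V=\{1,\dots,n\}$. Opposite arcs are allowed, but parallel arcs are not. We also allow loops, counted as circuits, because they arise when paths are contracted. If $G$ has no loops, as in the HpMP, then every circuit has at least two nodes. The graph is *$d$-regular* if all in-degrees and out-degrees equal $d$.

We identify a cover with its successor permutation and with its incidence vector. For $U,W\subseteq V$ of equal size, a *matching* from $U$ to $W$ is a bijection $\sigma:U\to W$ with $(i,\sigma(i))\in A$ for all $i\in U$. Let $N(U,W)$ be the number of these matchings, with $N(\emptyset,\emptyset)=1$. Then $N(S)=N(S,S)$ is the number of covers of the induced graph $G[S]$.

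We write $x(i,W)=\sum_{j\in W}x_{ij}$, and similarly $x(W,i)$. The assignment polytope and its capacitated version are

$$Q=\{x\in\mathbb R_+^A:\ x(i,V)=x(V,i)=1\ \ \forall i\in V\},\qquad Q_D=\{x\in Q:\ x_{ij}\le 1/D\ \ \forall (i,j)\in A\}.$$

By Birkhoff's theorem, $Q$ is the convex hull of all covers. Let $P_{\ge p}$ be the convex hull of the covers with at least $p$ circuits. For costs $c\in\mathbb R^A$, we denote the minima of $cx$ over $Q$, $Q_D$ and $P_{\ge p}$ by $\mathrm{AP}$, $\mathrm{AP}_D$ and $\mathrm{OPT}_{\ge p}$. Algorithmic statements assume rational data.

Finally, let $m_r=r^r/r!$. We have $m_1=1$, $m_6>64$ and $m_{r+1}/m_r=(1+1/r)^r\in[2,e]$. Hence

$$m_r\le e^{r-1}\quad(r\ge1),\qquad m_r\ge 2^r\quad(r\ge6).\tag{1}$$

### 2.2 Known results on permanents

A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. Products of nonzero linear forms with nonnegative coefficients are stable. A stable polynomial remains stable, or becomes zero, under differentiation in a nonnegative direction and under substitution of linear forms with nonnegative coefficients (see Wagner 2011). We use the following four results.

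**(R1)** (Gurvits 2008.) Let $h(t_1,\dots,t_r)$ be stable and homogeneous of degree $r$, with nonnegative coefficients. If $h(t)\ge K\,t_1\cdots t_r$ for all $t>0$, then the coefficient of $t_1\cdots t_r$ in $h$ is at least $K/m_r$.

For $h(t)=\prod_i\sum_j a_{ij}t_j$, this coefficient is the permanent of $a$. In particular, a $d$-regular graph has at least $d^n/m_n$ covers, which is the van der Waerden bound.

**(R2)** (Brègman 1973.) An $r\times r$ zero-one matrix with row sums at most $d$ has permanent at most $(d!)^{r/d}$.

**(R3)** (Jerrum et al. 2004.) Let $a$ be a nonnegative rational matrix with positive permanent. A permutation $\pi$ can be sampled with probability proportional to $\prod_i a_{i\pi(i)}$, up to total variation error $\eta$, in time polynomial in the input size and $1/\eta$.

**(R4)** (Sinkhorn & Knopp 1967.) Consider a nonzero square zero-one matrix in which every nonempty proper set of $k$ rows has ones in more than $k$ columns. Its rows and columns can be multiplied by positive numbers so that it becomes doubly stochastic.

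## 3 Splitting circuits

This section shows that a graph with many covers has a cover with many circuits. One random cover is not enough: in a complete graph it has only about $\ln n$ circuits.

### 3.1 Obtaining two circuits

**Proposition 1.** *Let $S\subseteq V$ and $s=|S|\ge1$. If $N(S)>4m_s$, then more than a quarter of the covers of $G[S]$ have at least two circuits.*

*Proof.* Let $b$ be the adjacency matrix of $G[S]$. For $t>0$, Hadamard's inequality applied to the matrix $(b_{ij}\sqrt{t_j})$ gives

$$\det(b)^2\prod_j t_j\le\prod_i\sum_j b_{ij}t_j .$$

By (R1), $\det(b)^2\le m_sN(S)$, and so $|\det b|<N(S)/2$. A cover with $k$ circuits contributes $(-1)^{s-k}$ to the determinant. The number of covers with $k$ even is therefore at least $(N(S)-|\det b|)/2>N(S)/4$. □

### 3.2 The splitting procedure

For a nonempty set $S$ with $N(S)>0$, the procedure SPLIT($S$) is as follows.

1. Draw $4n^2$ independent, uniformly random covers of $G[S]$.
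2. If each of them is a single circuit, return the first.
3. Otherwise, take the first one with at least two circuits. Let $T$ be the node set of its circuit through the lowest-index node of $S$. Return the union of the outputs of SPLIT($T$) and SPLIT($S\setminus T$), run independently.

The procedure always returns a cover of $G[S]$, and makes fewer than $2|S|$ calls. Define

$$f_k(S)=N(S)\cdot\Pr[\text{SPLIT}(S)\text{ returns at most }k\text{ circuits}],$$

with $f_k(S)=0$ when $N(S)=0$.

**Proposition 2.** *For all $k\ge1$ and all nonempty $S\subseteq V$, we have $f_k(S)\le\frac18\,12^k(ek)^{|S|}$.*

*Proof.* Put $w_1=4/e$ and $w_k=2\sum_{a=1}^{k-1}w_aw_{k-a}$ for $k\ge2$. Then $w_k$ is $2^{k-1}w_1^k$ times the $(k-1)$-th Catalan number, which is at most $4^{k-1}$. Thus

$$1<w_1\le w_k\le (32/e)^k/8<12^k/8 .$$

Writing $s=|S|$, we prove $f_k(S)\le w_k(ek)^s$ by induction on $k$.

If $N(S)\le4m_s$, then $f_k(S)\le w_1e^s$ by (1), and we are done. Otherwise Proposition 1 applies. The probability of stopping in step 2 is then at most $(3/4)^{4n^2}\le1/n!\le1/N(S)$.

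By symmetry, each cover with at least two circuits is selected in step 3 with probability at most $4/N(S)$. At most $N(T)N(S\setminus T)$ covers lead to a given set $T$. If the output has at most $k$ circuits, then for some $a\in\{1,\dots,k-1\}$ the two recursive calls return at most $a$ and at most $k-a$ circuits. Exactly one of any two complementary subsets of $S$ contains its lowest-index node. Consequently

$$f_k(S)\le1+2\sum_{a=1}^{k-1}\ \sum_{\emptyset\ne T\subsetneq S}f_a(T)\,f_{k-a}(S\setminus T).$$

For $k=1$, this gives $f_1(S)\le1$. For $k\ge2$, the induction hypothesis and the binomial theorem give

$$f_k(S)\le1+2e^s\sum_{a=1}^{k-1}w_aw_{k-a}\bigl(k^s-a^s-(k-a)^s\bigr)\le1+w_ke^s(k^s-2)\le w_k(ek)^s.\qquad\square$$

**Theorem 1.** *Suppose that $G$ has at least $R^n/m_n$ covers, where $R>0$. Then it has a cover with more than $R/10$ circuits, and a randomized polynomial-time algorithm finds one with probability at least $9/10$. In particular, for $d\ge 1$, every $d$-regular directed graph has a cover with more than $d/10$ circuits, and one can be found in expected polynomial time.*

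*Proof.* There are at most $n!=n^n/m_n$ covers, so $R\le n$. Let $k=\lfloor R/10\rfloor$. If $k=0$, any cover will do. Otherwise, by Proposition 2, (1) and $k\le n/10$, the probability that SPLIT($V$) returns at most $k$ circuits is at most

$$\frac{12^k(ek)^n\,m_n}{8R^n}\le\frac1{8e}\left(\frac{12^{1/10}e^2}{10}\right)^n<\frac1{20},$$

because $12^{1/10}e^2<9.5$.

The procedure draws fewer than $8n^3$ covers. Drawing each by (R3) with error $1/(160n^3)$ adds at most $1/20$ to the probability of failure.

For a $d$-regular graph, take $R=d$ by (R1), and repeat the procedure until it succeeds. □

### 3.3 Fixing part of a cover

Later sections apply Theorem 1 after fixing some of the arcs.

**Proposition 3.** *Let $|U|=|W|=r\ge1$, and let $\sigma$ be a matching from $V\setminus U$ to $V\setminus W$. If $N(U,W)\ge R^r/m_r$ with $R>0$, then $\sigma$ extends to a cover with more than $R/10$ circuits. Given $\sigma$, such a cover can be found in polynomial time with probability at least $9/10$.*

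*Proof.* The arcs of $\sigma$ partition $V$ into some circuits and $r$ paths. Each path starts in $W$ and ends in $U$, and it may consist of a single node. Form a graph $G'$ whose nodes are these paths. It has an arc from $P$ to $P'$, possibly with $P=P'$, if $G$ has an arc from the end of $P$ to the start of $P'$.

The covers of $G'$ correspond bijectively to the matchings from $U$ to $W$. Each expands to a cover of $G$ that contains $\sigma$ and has at least as many circuits. Apply Theorem 1 to $G'$. □

## 4 Rounding fractional assignments

Theorem 1 gives no control over which arcs are used. This matters when a fractional assignment is cheap because of a few very cheap arcs. We first show that a fixed share of any prescribed cover can be kept, however that share is weighted.

### 4.1 Keeping part of a given cover

**Proposition 4.** *Let $G$ be $d$-regular with $d=150p$, and let $M$ be a cover of $G$. Let $g\in\mathbb R_+^V$ satisfy $g(V)=1$, where $g(T)=\sum_{i\in T}g_i$. Then $G$ has a cover $\pi$ with at least $p$ circuits such that*

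$$g(\{i:\pi(i)=M(i)\})>1/20 .$$

*Such a cover can be found in expected polynomial time.*

*Proof.* For $T\subseteq V$, let $N_T=N(V\setminus T,V\setminus M(T))$. This is the number of covers that agree with $M$ on $T$. Define

$$s_i=0.06\,d\cdot5^{\,ng_i},\qquad \omega(T)=N_T\prod_{i\in T}s_i=N_T\,(0.06d)^{|T|}\,5^{\,ng(T)}.$$

Let $a$ be the adjacency matrix of $G$ with $s_i$ added to the entry $(i,M(i))$ for each $i$. Then $\operatorname{per}a=\sum_T\omega(T)$.

We first bound this sum from below. For $t>0$, the weighted arithmetic-geometric mean inequality gives

$$\sum_j a_{ij}t_j\ \ge\ 1.3d\left(\frac{s_i\,t_{M(i)}}{0.3d}\right)^{3/13}\prod_{j:(i,j)\in A}t_j^{\,1/(1.3d)} .$$

Multiply these inequalities over all $i$. We have $\prod_i s_i=(0.3d)^n$, and each $t_j$ receives the total exponent $3/13+10/13=1$. By (R1) and (1),

$$\sum_T\omega(T)\ \ge\ (1.3d)^n/m_n\ \ge\ e\,(0.478d)^n.\tag{2}$$

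Call $T$ *light* if $g(T)\le1/20$. Stirling's bound $d!\le e\sqrt d\,(d/e)^d$ gives $(d!)^{1/d}\le0.38d$ for $d\ge150$. By (R2), $N_T\le(0.38d)^{n-|T|}$, and therefore

$$\sum_{T\text{ light}}\omega(T)\le5^{n/20}(0.06d+0.38d)^n\le(0.477d)^n.\tag{3}$$

Call $T$ *poor* if $N_T\le(d/30)^{n-|T|}$. Note that $T=V$ is poor. We have

$$\sum_{T\text{ poor}}\omega(T)\le5^n(0.06d+d/30)^n\le(0.467d)^n.\tag{4}$$

By (2)–(4), the sets that are neither light nor poor carry a fraction at least $1-2/e>1/4$ of the total weight. Take such a set $T$, and let $r=n-|T|\ge1$. Then $r^r\ge N_T>(5p)^r$, so $r\ge6$. By (1), $N_T\ge(10p)^r/m_r$. Proposition 3 now extends the restriction of $M$ to $T$ to a cover with more than $p$ circuits. This cover has the required property because $T$ is not light.

For the algorithm, sample a cover with weights $a$. Then put each node $i$ at which it agrees with $M$ into $T$, independently with probability $s_i/(1+s_i)$. This selects $T$ with probability proportional to $\omega(T)$. Round the $s_i$ to rationals with relative error at most $1/(100n)$, and use (R3) with error $1/100$. The set $T$ is still neither light nor poor with probability at least $1/5$. Each trial thus succeeds with probability at least $9/50$. Success can be checked, so we repeat until it occurs. □

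### 4.2 The rounding theorem

Let $d\le D$ be positive integers with $Q_D\ne\emptyset$. Minimizing $cx$ over $Q_d$ is a capacitated transportation problem. By total unimodularity, it has an optimal solution equal to $1/d$ on the arc set $B$ of a spanning $d$-regular subgraph, and to zero elsewhere. By complementary slackness, there are potentials $u,v$ whose reduced costs $\bar c_{ij}=c_{ij}-u_i-v_j$ satisfy

$$\bar c_{ij}\le0\ \text{ on }B,\qquad \bar c_{ij}\ge0\ \text{ on }A\setminus B.\tag{5}$$

The set $B$ and the potentials can be computed in polynomial time. Put $\theta=\sum_i(u_i+v_i)$. Every $x\in Q$ satisfies $cx=\theta+\bar cx$, so (5) gives

$$\mathrm{AP}_D\ \ge\ \theta+\bar c(B)/D.\tag{6}$$

We also use the fact that $B$ is a disjoint union of $d$ covers, by König's theorem.

**Theorem 2.** *For every directed graph and every integer $p\ge1$,*

$$Q_{3000p}\subseteq P_{\ge p}.$$

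*If $Q_{3000p}\neq\emptyset$, then for arbitrary costs a cover with at least $p$ circuits and cost at most $\mathrm{AP}_{3000p}$ can be found in expected polynomial time.*

*Proof.* Take $d=150p$ and $D=20d$, and assume that $Q_D\ne\emptyset$. Let $M$ be a cheapest cover within $B$, and let $\gamma=-\bar c(M)\ge0$. Since $B$ is a disjoint union of $d$ covers, $\bar c(B)\ge-d\gamma$. Hence (6) gives $\mathrm{AP}_D\ge\theta-\gamma/20$.

Put $g_i=-\bar c_{iM(i)}/\gamma$ if $\gamma>0$, and $g_i=1/n$ otherwise. Apply Proposition 4 to the graph $(V,B)$. The resulting cover $\pi$ has at least $p$ circuits. The arcs that it shares with $M$ have total reduced cost at most $-\gamma/20$, and its other arcs have nonpositive reduced costs. Therefore

$$c(\pi)\le\theta-\gamma/20\le\mathrm{AP}_D .$$

This proves the second assertion. It also shows that $P_{\ge p}$ is nonempty and that no linear function separates a point of $Q_D$ from it. The inclusion follows. □

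The constant 3000 can be reduced if some loss in cost is accepted.

**Proposition 5.** *If $D>10p$ is an integer and $Q_D\ne\emptyset$, then for arbitrary costs*

$$\mathrm{OPT}_{\ge p}-\mathrm{AP}\ \le\ \frac{D}{D-10p}\,(\mathrm{AP}_D-\mathrm{AP}).$$

*Proof.* Take $d=10p$. By Theorem 1, $B$ contains a cover with more than $p$ circuits, and by (5) its cost is at most $\theta$. Moreover, $\bar c(B)\ge d(\mathrm{AP}-\theta)$. Substituting in (6) gives $\mathrm{AP}_D-\mathrm{AP}\ge(1-d/D)(\theta-\mathrm{AP})$. □

### 4.3 Consequences for the (≥ p) constraints

Consider any linear system, in $x$ and additional variables, in which every cover with at least $p$ circuits extends to a solution. The $(\ge p)$ systems of Bektaş et al. (2019) based on multi-cut inequalities, restricted multi-cut inequalities and three-layered flows are examples. To see this, choose $p$ of the circuits, and make the lowest-index node of each an acting depot.

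The projection of such a system onto the $x$ variables contains $P_{\ge p}$. By Theorem 2, every fractional assignment that the system cuts off has an entry larger than $1/(3000p)$. When $Q_{3000p}$ is nonempty, adding the system to the assignment relaxation gives a bound of at most $\mathrm{AP}_{3000p}$. These limits hold whatever the size of the system or the difficulty of separating it.

The results also apply when two-node circuits are forbidden.

**Proposition 6.** *For $d\ge1$, every simple $2d$-regular undirected graph has a 2-factor with more than $d/10$ cycles. If $d\ge3000p$, then for arbitrary edge costs it has a 2-factor with at least $p$ cycles whose cost is at most $1/d$ times the total edge cost.*

*Proof.* An Eulerian orientation is $d$-regular and has no loops or opposite arcs, so its covers are 2-factors. Apply Theorem 1 for the first assertion. For the second, apply Theorem 2 to the point with all entries $1/d$. □

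## 5 Graphs that are not regular

Large out-degrees do not imply that a graph has many covers in relation to its size. We show that it nevertheless contains a part to which Proposition 3 applies.

### 5.1 An entropy condition on a subset of the nodes

For $x\in Q$ and a nonempty set $W\subseteq V$, define

$$H_W(x)=\sum_{i\in V}\sum_{j\in W}x_{ij}\ln\frac{x(i,W)}{x_{ij}},$$

where terms with $x_{ij}=0$ are omitted. The next proof uses stability in the manner of Anari & Oveis Gharan (2017) and Straszak & Vishnoi (2017). What matters here is that the loss is exponential in $|W|$ rather than in $n$.

**Proposition 7.** *For every $x\in Q$ and every nonempty $W\subseteq V$, the graph $G$ has a cover with more than $\frac1{10}\exp(H_W(x)/|W|)$ circuits.*

*Proof.* Let $r=|W|$ and $\alpha_i=x(i,W)$. Write $z^U=\prod_{i\in U}z_i$ and $z^\alpha=\prod_{i:\alpha_i>0}z_i^{\alpha_i}$. Consider the polynomial

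$$\varphi(z)=\sum_{|U|=r}N(V\setminus U,V\setminus W)\,z^U=\prod_{j\notin W}\Bigl(\sum_{i:(i,j)\in A}\frac{\partial}{\partial z_i}\Bigr)\,z_1\cdots z_n .$$

It is nonzero because $G$ has a cover, and the second expression shows that it is stable. Call $U$ *admissible* if its coefficient is positive. Let $N^*$ be the maximum of $N(U,W)$ over the admissible sets.

Since $x$ is a convex combination of covers $\pi$, the vector $\alpha$ is a convex combination of the incidence vectors of the admissible sets $\pi^{-1}(W)$. Hence $\varphi(z)\ge z^\alpha$ for $z>0$, and

$$\kappa=\inf_{z>0}\varphi(z)/z^\alpha$$

is positive. By continuity, $\varphi(z)\ge\kappa z^\alpha$ for all $z\ge0$. Given $\eta>0$, choose $\xi>0$ with $\varphi(\xi)\le(1+\eta)\kappa\xi^\alpha$.

Introduce variables $t_j$ for $j\in W$, and put

$$\ell_i(t)=\sum_{j\in W:(i,j)\in A}t_j,\qquad h(t)=\varphi(\xi_1\ell_1(t),\dots,\xi_n\ell_n(t)).$$

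For $\alpha_i>0$ and $t>0$, the weighted arithmetic-geometric mean inequality gives $\ell_i(t)^{\alpha_i}\ge\prod_{j\in W}(\alpha_it_j/x_{ij})^{x_{ij}}$. The columns of $x$ sum to one, so

$$h(t)\ \ge\ \kappa\,\xi^\alpha\,e^{H_W(x)}\prod_{j\in W}t_j .$$

In particular, $h$ is nonzero. It is stable and homogeneous of degree $r$, and its coefficient of $\prod_{j\in W}t_j$ is

$$\sum_{|U|=r}N(V\setminus U,V\setminus W)\,\xi^U\,N(U,W)\ \le\ \varphi(\xi)N^* .$$

By (R1), $(1+\eta)N^*\ge e^{H_W(x)}/m_r$. Let $\eta$ tend to zero, and apply Proposition 3 to an admissible set attaining $N^*$, with $R=\exp(H_W(x)/r)$. □

### 5.2 Finding a subset of large entropy

**Theorem 3.** *Suppose that $G$ has a cover, out-degrees at least $\delta\ge1$ and in-degrees at most $\Delta$. Then it has a cover with more than*

$$\frac{\delta}{110\log_2(32\Delta/\delta)}$$

*circuits. In particular, if $n\ge2$ and $\delta\ge110p\log_2n$, it has a cover with at least $p$ circuits.*

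*Proof.* Note that $\Delta\ge\delta$. Choose an inclusion-minimal nonempty set $X\subseteq V$ whose set $Y$ of out-neighbors satisfies $|Y|=|X|$. Such a set exists because $V$ has this property. Every cover maps $X$ onto $Y$.

By minimality, (R4) applies to the submatrix of the adjacency matrix with rows $X$ and columns $Y$. We obtain positive numbers $a_i,b_j$ such that the values $x_{ij}=a_ib_j$, on the arcs with tail in $X$, form a doubly stochastic matrix. Extend $x$ to a point of $Q$ by using a fixed cover on the other rows.

Give each $j\in Y$ the level $\lambda(j)=\lfloor\log_2b_j\rfloor$, and let $W_k$ be the set of nodes of level $k$. We show that one of these sets has large entropy. Choose a random arc $(I,J)$ with tail in $X$, with probability proportional to $x_{ij}2^{-\lambda(j)}$. Let $\Lambda=\lambda(J)$, and let $H$ denote Shannon entropy with natural logarithms. Three facts follow from this choice.

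(a) Given $I=i$, the probability of an out-neighbor $j$ is proportional to $b_j2^{-\lambda(j)}\in[1,2)$. It is therefore at most $2/\delta$, and $H(J\mid I)\ge\ln(\delta/2)$.

(b) Given $J=j$, the probability of $I=i$ is $x_{ij}$. Hence $\mathbb E[-\ln x_{IJ}]=H(I\mid J)\le\ln\Delta$.

(c) Given $\Lambda=k$, an arc $(i,j)$ with $j\in W_k$ has probability $x_{ij}/|W_k|$. Hence

$$H(J\mid I,\Lambda)=\sum_{k:W_k\ne\emptyset}\Pr[\Lambda=k]\,\frac{H_{W_k}(x)}{|W_k|}.$$

To bound $H(\Lambda\mid I)$, define the integer random variable $Z=\Lambda+\lfloor\log_2(\delta a_I)\rfloor$. It satisfies

$$2^Z\le\delta x_{IJ}<2^{Z+2}.$$

By (a), $\mathbb E[\delta x_{IJ}\mid I=i]\le2\sum_jx_{ij}=2$. Every integer $z$ satisfies $\max(z,0)\le2^{z-1}$, so $\mathbb E\max(Z,0)\le1$. By (b), $\mathbb EZ\ge-\log_2(\Delta/\delta)-2$. Consequently

$$\mathbb E|Z|=2\,\mathbb E\max(Z,0)-\mathbb EZ\le\mu,\qquad\text{where }\mu=4+\log_2(\Delta/\delta).$$

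Compare $Z$ with the distribution $q(z)=(1+1/\mu)^{-|z|}/(2\mu+1)$ on the integers. Gibbs' inequality gives

$$H(\Lambda\mid I)=H(Z\mid I)\le H(Z)\le\mathbb E[-\ln q(Z)]\le1+\ln(2\mu+1).$$

Since $\Lambda$ is a function of $J$, we have $H(J\mid I,\Lambda)=H(J\mid I)-H(\Lambda\mid I)$. By (a) and (c), some nonempty set $W=W_k$ satisfies

$$\exp\frac{H_W(x)}{|W|}\ \ge\ \frac{\delta}{2e\,(9+2\log_2(\Delta/\delta))}\ \ge\ \frac{\delta}{11\log_2(32\Delta/\delta)} .$$

Proposition 7 gives the first assertion. For the second, take $\Delta=n$ and observe that $\delta\ge32$. □

### 5.3 A bound from reduced costs

Theorem 3 bounds the cost of the $(\ge p)$ requirement using only an optimal dual solution of the ordinary assignment relaxation.

**Proposition 8.** *Suppose that $n\ge 2$ and that $G$ has a cover and out-degrees at least $\delta=\lceil110p\log_2n\rceil$. Fix an optimal dual solution of the assignment relaxation. Let $\rho_i$ be the $\delta$-th smallest reduced cost among the arcs leaving $i$. Then*

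$$\mathrm{OPT}_{\ge p}\le\mathrm{AP}+\sum_{i\in V}\rho_i .$$

*Proof.* At each node $i$, keep the outgoing arcs of reduced cost at most $\rho_i$. The reduced costs are nonnegative and vanish on an optimal cover, so this cover is kept. By Theorem 3, the remaining graph has a cover with at least $p$ circuits. Its total reduced cost is at most $\sum_i\rho_i$. □

## 6 Tightness of the bounds

The two examples in this section serve only to show the limits of the theorems.

### 6.1 The linear dependence on p

Arrange at least two groups of $d$ nodes in a cyclic order, and include all arcs from each group to the next. This graph is $d$-regular. Every circuit meets the first group, so no cover has more than $d$ circuits. Thus $d/10$ in Theorem 1 cannot be replaced by $d$.

For $d=p-1\ge1$, the point equal to $1/d$ on these arcs belongs to $Q_{p-1}$ but not to $P_{\ge p}$. This remains true in the complete graph on the same nodes. Theorem 2 is therefore also best possible up to its constant.

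### 6.2 The logarithm in Theorem 3

Thomassen (1985) constructed directed graphs of logarithmic out-degree with no even circuit. An ordered version of that idea shows that the logarithm in Theorem 3 cannot be dropped.

**Proposition 9.** *For every $k\ge1$, there is a loopless directed graph with at most $4^k$ nodes and out-degrees at least $k+1$ that has a cover, and in which every cover is a single circuit.*

*Proof.* We define auxiliary graphs $F(a,b)$ whose nodes are ordered and two-colored. The first node is the *root*. The graph $F(0,b)$ is a single node. For $a\ge1$, the graph $F(a,b)$ consists of a root $o$ followed by copies of $F(b,0),\dots,F(b,a-1)$, whose roots have the color opposite to that of $o$. From each node of the color of $o$, add arcs to the roots of all later copies in this list. Unless the node is $o$ itself, also add an arc to $o$.

By induction on $a+b$, there are at most $2^{a+b}$ nodes. Those of the color of $o$ have out-degree at least $a$, and the others have out-degree at least $b$.

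Call the whole graph and the copies at all depths *blocks*. Each block is an interval and can be entered only at its root. Forward arcs change color. A backward arc preserves color and ends at the root of a block containing its tail.

A circuit that uses such a backward arc stays in that block, since it could not enter it again. Each circuit therefore has exactly one backward arc, and so has odd length. If two circuits are disjoint, the one with the earlier first node avoids the block rooted at the first node of the other.

Number the nodes of $F(k,k)$ in order, modulo $n$. Let $G$ have the arcs $(u,u+1)$, together with $(u,v+1)$ for every arc $(u,v)$ of $F(k,k)$. Its out-degrees are at least $k+1$. It has no loops, because the second node of a block differs in color from its root, and the first node of $F(k,k)$ has no arc to the last.

Every cover of $G$ is obtained by composing the shift $u\mapsto u+1$ with disjoint circuits of $F(k,k)$. Apply these circuits in the order of their first nodes, and suppose inductively that the current cover is a single circuit. Let the next circuit be $v_0<\dots<v_{\ell-1}$. Its block is untouched so far, and so these nodes occur in this cyclic order on the current cover. After the change, the first of them reached from $v_i$ is $v_{i+2}$, with indices modulo $\ell$. Since $\ell$ is odd, the new cover is again a single circuit. □

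## 7 Conclusions

We have shown that requiring at least $p$ circuits places no restriction on fractional assignments whose entries are at most $1/(3000p)$. Such points can be rounded without loss for arbitrary costs, and the order $1/p$ is the correct threshold. Underlying this result is the fact that a regular directed graph has a cover whose number of circuits is linear in the degree. For general graphs with a cover, out-degree of order $p\log n$ is sufficient.

The constants have not been optimized. They are too large for Theorem 2 to apply to the benchmark instances of Bektaş et al. (2019), and we make no computational claims. The arguments also give no upper bound on the number of circuits, so they do not solve the HpMP itself. One question left open is whether $p\log n$ in Theorem 3 can be replaced by $p+\log n$, which would match both examples of Section 6.

## References

Abreu, M., Aldred, R. E. L., Funk, M., Jackson, B., Labbate, D. & Sheehan, J. (2004), 'Graphs and digraphs with all 2-factors isomorphic', *Journal of Combinatorial Theory, Series B* **92**, 395–404. Corrigendum: **99** (2009), 271–273.

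Alon, N. (1996), 'Disjoint directed cycles', *Journal of Combinatorial Theory, Series B* **68**, 167–178.

Anari, N. & Oveis Gharan, S. (2017), 'A generalization of permanent inequalities and applications in counting and optimization', *Proceedings of the 49th ACM Symposium on Theory of Computing*.

Barbato, M. & Gouveia, L. (2024), 'The Hamiltonian p-median problem: polyhedral results and branch-and-cut algorithms', *European Journal of Operational Research* **316**.

Bektaş, T., Gouveia, L. & Santos, D. (2019), 'Revisiting the Hamiltonian p-median problem: a new formulation on directed graphs and a branch-and-cut algorithm', *European Journal of Operational Research* **276**, 40–64.

Branco, I. M. & Coelho, J. D. (1990), 'The Hamiltonian p-median problem', *European Journal of Operational Research* **47**, 86–95.

Brègman, L. M. (1973), 'Some properties of nonnegative matrices and their permanents', *Soviet Mathematics Doklady* **14**, 945–949.

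Bucić, M. (2018), 'An improved bound for disjoint directed cycles', *Discrete Mathematics* **341**, 2231–2236.

Bucić, M., Jahn, E., Pokrovskiy, A. & Sudakov, B. (2020), '2-factors with k cycles in Hamiltonian graphs', *Journal of Combinatorial Theory, Series B* **144**, 150–166.

Chiba, S. & Yamashita, T. (2018), 'On directed 2-factors in digraphs and 2-factors containing perfect matchings in bipartite graphs', *SIAM Journal on Discrete Mathematics* **32**, 394–409.

Christoph, M., Draganić, N., Girão, A., Hurley, E., Michel, L. & Müyesser, A. (2025), 'Cycle-factors of regular graphs via entropy', arXiv:2507.19417.

Espuny Díaz, A., Girão, A., Granet, B. & Kronenberg, G. (2026), 'On 2-factors of Hamiltonian graphs', arXiv:2605.11288.

Friedland, S. (1989), 'Every 7-regular digraph contains an even cycle', *Journal of Combinatorial Theory, Series B* **46**, 249–252.

Glaab, H. & Pott, A. (2000), 'The Hamiltonian p-median problem', *Electronic Journal of Combinatorics* **7**, R42.

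Gollowitzer, S., Gouveia, L., Laporte, G., Pereira, D. L. & Wojciechowski, A. (2014), 'A comparison of several models for the Hamiltonian p-median problem', *Networks* **63**, 350–363.

Gurvits, L. (2008), 'Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all', *Electronic Journal of Combinatorics* **15**, R66.

Hupp, L. & Liers, F. (2013), 'A polyhedral study of the Hamiltonian p-median problem', *Electronic Notes in Discrete Mathematics* **41**, 213–220.

Jerrum, M., Sinclair, A. & Vigoda, E. (2004), 'A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries', *Journal of the ACM* **51**, 671–697.

Labbate, D. & Romaniello, F. (2024), 'An updated survey on 2-factors of regular graphs', arXiv:2408.04642.

Sinkhorn, R. & Knopp, P. (1967), 'Concerning nonnegative matrices and doubly stochastic matrices', *Pacific Journal of Mathematics* **21**, 343–348.

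Sivashankar, V. (2026), 'Zero-sum cycles in regular digraphs', arXiv:2608.14515.

Straszak, D. & Vishnoi, N. K. (2017), 'Real stable polynomials and matroids: optimization and counting', *Proceedings of the 49th ACM Symposium on Theory of Computing*.

Thomassen, C. (1985), 'Even cycles in directed graphs', *European Journal of Combinatorics* **6**, 85–89.

Wagner, D. G. (2011), 'Multivariate stable polynomials: theory and applications', *Bulletin of the American Mathematical Society* **48**, 53–84.
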